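# Optimal prediction of scores and missing parts of partially observed curves under fourth moments

Claude

*Autonomous unpublished manuscript*

**Summary.** Kraus (2015) predicted the principal scores and the missing part of an incomplete curve by ridge regularisation. Under solvability conditions, he bounded the mean squared distance from the best linear prediction by a quantity of order $n^{-1/4}$ at best. We find the correct order under his sampling assumptions: independent curves with finite fourth moments, missing completely at random, and each pair of points observed in a positive fraction of the sample. For scores of simple eigenvalues, we bound the error by an explicit functional of the covariance, with no solvability condition. When the observed part has infinite rank, this bound is locally minimax up to constants over contamination neighbourhoods with bounded fourth moments. Its order is $n^{-1/2}$ exactly when Picard's condition holds. For whole curves, the minimax rate is $n^{-1/2}$ over Hilbert–Schmidt balls of prediction operators. It is $n^{-(b-1)/(2b-1)}$ over operator norm balls when the eigenvalues are $O(k^{-b})$, $b>1$. For continuous Gaussian curves, we prove that the reconstruction, averaged over short cells, is uniformly consistent and gives asymptotically exact prediction bands whenever the prediction error is non-degenerate.

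*Keywords:* Functional data analysis; Incomplete observation; Local minimax risk; Prediction band; Principal score; Ridge regularisation

## 1. Introduction

When a curve is recorded on only part of its domain, its principal scores and its remaining values have to be predicted. Kraus (2015) proposed to estimate the covariance from all available pairs of values and to insert it into a ridge version of the best linear predictor. The method needs no complete curve. His Theorem 1, for scores, and Theorem 2, for trajectories, bound the mean squared distance from the best linear prediction by
$$O(\alpha)+O(\alpha^{-3}n^{-1}),$$
where $\alpha$ is the ridge parameter. The best choice of $\alpha$ gives $n^{-1/4}$. The first theorem assumes Picard's condition, and the second assumes a Hilbert–Schmidt prediction operator.

Kneip and Liebl (2020) showed that such conditions exclude natural processes, including Brownian motion. They obtained rates for a principal component estimator under smoothness and eigenvalue assumptions. Kraus and Stefanucci (2020) then proved that ridge reconstruction remains consistent without the Hilbert–Schmidt condition; see Šmajserová et al. (2026) for a recent account. Ofner and Hörmann (2024) derived uniform rates and prediction bands in a factor model of growing finite rank, using a subsample of complete curves. Kneip and Liebl, and Ofner and Hörmann, also allow noisy discrete measurements and serial dependence, which we do not consider. We know of no matching lower bound in this literature.

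Optimality is better understood in neighbouring problems. Rates for ridge regression with complete, bounded or light-tailed data are given by Smale and Zhou (2007), Caponnetto and De Vito (2007) and Mollenhauer et al. (2022). The order $n^{-1/2}$ is familiar there, but the arguments use a sample of covariate–response pairs, which is not available here. Risebrow and Berrett (2026) find minimax rates for regression with missing covariates when the covariance eigenvalues are bounded away from zero.

Our main result concerns scores. Let $K(\alpha)$ be the increase in the optimal linear prediction error that would result from adding white noise of intensity $\alpha$ to the curve. We show that ridge prediction has error of order at most $K(\alpha)+\alpha^{-1}n^{-1}$, whether or not Picard's condition holds. We also show that no method improves on the order $K(n^{-1/2})$ throughout a small contamination neighbourhood of any distribution whose observed part has infinite rank. The single choice $\alpha=n^{-1/2}$ is therefore locally optimal at all these distributions. For some designs without complete curves, Gaussian curves of rank at most four are already as hard.

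We then treat whole trajectories and two questions left open by Kraus (2015, Subsections 4.1 and 4.3). The first is whether a bounded prediction operator, together with eigenvalue decay, can replace the Hilbert–Schmidt condition. We give the minimax rate in both cases. The second is whether convergence holds in the uniform topology, as is needed to justify prediction bands. For Gaussian curves we prove this after averaging the reconstruction over short cells, and continuity is the only condition on the paths.

Section 2 states the assumptions and constructs the estimators of the mean and covariance. Section 3 deals with scores and Section 4 with trajectories. All proofs are in Appendix A.

## 2. Partially observed functional data

Let $X_1,\dots,X_n$, $n\ge2$, be independent random elements of $L^2([0,1])$ with distribution $P$, mean $\mu$, covariance operator $\mathscr R$ and covariance kernel $\rho$. We see $X_i$ only on $O_i$, a finite union of intervals. The collection $O_1,\dots,O_n$ is independent of the curves. Let $N(s,t)$ be the number of sets $O_i$ containing both $s$ and $t$. Throughout, we assume that
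$$\mathsf E\|X_1\|^4\le\sigma^4,\qquad \sup_{s,t}\Pr\{N(s,t)\le\pi_0n\}\le C_0n^{-2}\tag{1}$$
for positive constants $\sigma,\pi_0,C_0$. These are the moment condition and assumption (3) of Kraus (2015). Unless stated otherwise, $C$ denotes a constant depending only on $\sigma,\pi_0,C_0$.

The curve to be completed, $X$, has distribution $P$ and is independent of the sample. It is observed on a fixed set $O$ and missing on $M=[0,1]\setminus O$, both of positive measure. A member of the sample is treated by leaving it out of the estimation, which falls within this setting when the observation sets are fixed or independent. We write $\mathsf E_0$ for expectation over $X$ alone.

We regard $L^2(O)$ and $L^2(M)$ as subspaces of $L^2([0,1])$, and use subscripts for restrictions of functions and blocks of operators. The operator norm is $\|\cdot\|_\infty$, the Hilbert–Schmidt norm is $\|\cdot\|_2$ and the identity is $\mathscr I$.

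Kraus estimates $\mu(t)$ by the average of the values available at $t$. He estimates $\rho(s,t)$ by the empirical covariance of the pairs available at $(s,t)$, with the number of pairs as divisor. Both estimates are zero when nothing is available.

We need higher moments of the estimation error, and obtain them by the geometric median device of Minsker (2015). Assign the curves independently and uniformly at random to three groups, and compute the above estimators $\hat\mu_l,\hat{\mathscr R}_l$ in group $l$. Let $\hat\mu$ minimise $\sum_l\|\hat\mu-\hat\mu_l\|$. Combine the $\hat{\mathscr R}_l$ in the same way, using the Hilbert–Schmidt norm, and let $\hat{\mathscr R}$ be the result with its negative eigenvalues set to zero. Put
$$m=\hat\mu-\mu,\qquad\delta=\|\hat{\mathscr R}-\mathscr R\|_2 .$$

**PROPOSITION 1.** *Under (1), $\mathsf E\,\delta^4+\mathsf E\|m\|^4\le Cn^{-2}$.*

## 3. Principal component scores

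### 3.1. The best linear prediction and its sensitivity to noise

We begin with the population problem. Let $\nu_1\ge\nu_2\ge\cdots$ be the positive eigenvalues of $\mathscr R_{OO}$, with orthonormal eigenfunctions $e_k$. Set
$$\xi_k=\nu_k^{-1/2}\langle e_k,X-\mu\rangle,\qquad\psi_k=\mathsf E\{\xi_k(X-\mu)\},\qquad\tilde X=\mu+\sum_k\xi_k\psi_k .$$
The $\xi_k$ are orthonormal, so the series converges in mean square by Bessel's inequality. The curve $\tilde X$ is the optimal linear reconstruction of Kneip and Liebl (2020). It agrees with the predictor of Kraus (2015) when the latter exists.

For $f\in L^2(M)$ and a non-negative operator $\mathscr S$, define
$$V(f;\mathscr S)=\inf_{a\in L^2(O)}\langle f-a,\mathscr S(f-a)\rangle .$$
With $c_k=\langle f,\psi_k\rangle$, we have for every $a\in L^2(O)$
$$\langle f-a,\mathscr R(f-a)\rangle=V(f;\mathscr R)+\sum_k(\nu_k^{1/2}\langle a,e_k\rangle-c_k)^2.\tag{2}$$
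Adding $\alpha\|f-a\|^2$ and minimising coordinate by coordinate gives
$$K(f,\alpha):=V(f;\mathscr R+\alpha\mathscr I)-V(f;\mathscr R)=\alpha\|f\|^2+\sum_k\frac{\alpha c_k^2}{\nu_k+\alpha}.\tag{3}$$
The last sum is the usual regularised approximation error of learning theory. The function $K$ is a quadratic form in $f$, it decreases to zero as $\alpha\downarrow0$, and
$$\alpha\|f\|^2\le K(f,\alpha)\le(\alpha+\sigma^2)\|f\|^2,\qquad K(f,t\alpha)\le tK(f,\alpha)\quad(t\ge1).\tag{4}$$
Picard's condition reads $\sum_kc_k^2/\nu_k<\infty$. By monotone convergence, it holds if and only if $K(f,\alpha)=O(\alpha)$.

### 3.2. Ridge prediction of scores

The ridge reconstruction is given by $\hat X_O=X_O$ and
$$\hat X_M=\hat\mu_M+\hat{\mathscr A}(X_O-\hat\mu_O),\qquad\hat{\mathscr A}=\hat{\mathscr R}_{MO}(\hat{\mathscr R}_{OO}+\alpha\mathscr I)^{-1}.$$
Let $(\lambda_j,\varphi_j)$ and $(\hat\lambda_j,\hat\varphi_j)$ be the ordered eigenpairs of $\mathscr R$ and $\hat{\mathscr R}$, with $\langle\hat\varphi_j,\varphi_j\rangle\ge0$. The missing part of the $j$th score has best linear prediction $\tilde\beta_{jM}=\langle\varphi_{jM},\tilde X-\mu\rangle$. We estimate it by $\hat\beta_{jM}=\langle\hat\varphi_{jM},\hat X-\hat\mu\rangle$.

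**THEOREM 1.** *Assume (1) and let $n^{-1/2}\le\alpha\le1$.*

*(a) There is a random variable $W$, not depending on $O$ or $f$, such that*
$$\mathsf E_0\langle f,\hat X-\tilde X\rangle^2\le W\,K(f,\alpha)\quad\text{for all }O\text{ and all }f\in L^2(M),\qquad\mathsf EW\le1+\frac C{n\alpha^2}.$$

*(b) If $\lambda_j>0$ is simple, then*
$$\mathsf E(\hat\beta_{jM}-\tilde\beta_{jM})^2\le C_j\Big\{K(\varphi_{jM},\alpha)+\frac1{n\alpha}\Big\},$$
*where $C_j$ depends only on the constants in (1) and on the distance from $\lambda_j$ to the rest of the spectrum.*

Under Picard's condition, the bound in (b) is $O(\alpha)+O(\alpha^{-1}n^{-1})$, so the rate $n^{-1/4}$ becomes $n^{-1/2}$. If only $\sum_kc_k^2\nu_k^{-s}<\infty$ for some $s\in(0,1)$, the same choice $\alpha=n^{-1/2}$ gives $O(n^{-s/2})$. With no condition on the $c_k$, the bound still tends to zero.

The proof is a perturbation argument of the kind used for inverse problems with an estimated operator (e.g., Johannes et al., 2011). It gives
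$$W=1+x^2(1+x)+(1+x)^2\|m\|^2/\alpha,\qquad x=\delta/\alpha,\tag{5}$$
for any estimator of $\mu$ and any non-negative estimator of $\mathscr R$. In particular, $W=O_P(1)$ for Kraus's own estimators once negative eigenvalues are removed, by his Proposition 1. The three groups serve only to obtain bounds in expectation.

### 3.3. Optimality

We next show that $K(f,n^{-1/2})$ measures the difficulty of the problem near each individual distribution. Let $\mathcal N_n(P)$ consist of $P$ and all mixtures
$$Q=(1-n^{-1})P+n^{-1}G,\qquad\int x\,dG(x)=\mu,\qquad\int\|x-\mu\|^4\,dG(x)\le n .$$
Such a change affects one curve of the sample on average and adds at most 1 to the fourth central moment. A superscript $Q$ marks quantities computed under $Q$, with $\langle\varphi_j^Q,\varphi_j\rangle\ge0$. In the next theorem, $T$ ranges over all measurable functions of the sample and $X_O$. It may be nonlinear, may depend on $P$, and may use the complete curves $X_1,\dots,X_n$.

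**THEOREM 2.** *Assume (1), let $\mathscr R_{OO}$ have infinite rank and take $\alpha=n^{-1/2}$.*

*(a) For every $f\in L^2(M)$ and $n\ge2$,*
$$\frac{K(f,n^{-1/2})}{384}\le\inf_T\sup_{Q\in\mathcal N_n(P)}\mathsf E_Q(T-\langle f,\tilde X^Q\rangle)^2\le\sup_{Q\in\mathcal N_n(P)}\mathsf E_Q\langle f,\hat X-\tilde X^Q\rangle^2\le CK(f,n^{-1/2}).$$

*(b) If $\lambda_j>0$ is simple and $\varphi_{jM}\ne0$, then for all sufficiently large $n$,*
$$\frac{K(\varphi_{jM},n^{-1/2})}{400}\le\inf_T\sup_{Q\in\mathcal N_n(P)}\mathsf E_Q(T-\tilde\beta_{jM}^Q)^2\le\sup_{Q\in\mathcal N_n(P)}\mathsf E_Q(\hat\beta_{jM}-\tilde\beta^Q_{jM})^2\le C_jK(\varphi_{jM},n^{-1/2}).$$

Thus the local minimax rate of such a score is never faster than $n^{-1/2}$, and Picard's condition is necessary and sufficient for it to equal $n^{-1/2}$.

As an example where the condition fails, take Brownian motion with $O=[0,\vartheta]$. Then $\nu_k=\vartheta^2/\{(k-\frac12)\pi\}^2$ and $c_k^2=2\vartheta^{-1}\nu_k(\int f)^2$. The partial fraction expansion of the hyperbolic tangent gives
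$$K(f,\alpha)=\alpha\|f\|^2+\Big(\int f\Big)^2\alpha^{1/2}\tanh(\vartheta\alpha^{-1/2}).$$
The local minimax rate of the first score is therefore $n^{-1/4}$.

The lower bound in Theorem 2 uses a rare large observation, a standard device under moment conditions (e.g., Devroye et al., 2016). It does not exclude faster rates in smaller models. The next result shows that, without complete curves, even normality and low rank need not help.

**PROPOSITION 2.** *Suppose that $O$ contains three disjoint intervals of positive length, and that each $O_i$ is disjoint from at least one of them. Let $f\in L^2(M)$, $\|f\|=1$ and $n^{-1/2}\le\theta\le1$. Then there are two centred Gaussian distributions of rank at most four, with $\mathsf E\|X\|^2\le4$ and $K(f,n^{-1/2})\le2\theta$, such that every predictor $T$ based on the observed data satisfies $\mathsf E(T-\langle f,\tilde X\rangle)^2\ge\theta/46$ under one of them. For $\theta=n^{-1/2}$, both satisfy $\sum_kc_k^2/\nu_k\le36$.*

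A design in which each curve independently misses one of the three intervals, chosen uniformly, satisfies both this hypothesis and (1). With complete curves, least squares would have error $O(n^{-1})$ under both distributions. The slow rate in Proposition 2 is therefore caused by incompleteness.

## 4. Functional completion

### 4.1. Reconstruction of the whole trajectory

Theorem 1 cannot simply be summed over a basis of $L^2(M)$, because of the term $\alpha\|f\|^2$ in (3). We use instead a penalty adapted to the Hilbert–Schmidt error of $\hat{\mathscr R}$. For a Hilbert–Schmidt operator $\mathscr A:L^2(O)\to L^2(M)$, let
$$D(\mathscr A)=\mathsf E\|\mathscr A(X_O-\mu_O)-(\tilde X_M-\mu_M)\|^2,\qquad J(\mathscr A)=(2\|\mathscr A\|_2^2+\|\mathscr A^*\mathscr A\|_2^2)^{1/2}.$$
For $\alpha>0$ and $\tau\ge0$, let $\check{\mathscr A}$ minimise
$$\operatorname{trace}(\mathscr A\hat{\mathscr R}_{OO}\mathscr A^*)-2\operatorname{trace}(\mathscr A\hat{\mathscr R}_{OM})+\tau J(\mathscr A)+\alpha J(\mathscr A)^2.\tag{6}$$
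The criterion is continuous and strongly convex, so it has a unique minimiser. Set $\check X_M=\hat\mu_M+\check{\mathscr A}(X_O-\hat\mu_O)$.

The quantity $J$ bounds the change in the first two terms of (6) under a unit perturbation of the covariance. Penalties of this origin come from robust least squares (El Ghaoui and Lebret, 1997). Baharlouei et al. (2021) use the same principle for multivariate missing data.

**THEOREM 3.** *Assume (1), and let $\tau=0$ and $0<\alpha\le1$. Then*
$$\mathsf E\|\check X_M-\tilde X_M\|^2\le\inf_{\mathscr A}\{D(\mathscr A)+2\alpha J(\mathscr A)^2\}+\frac C{n\alpha}.$$
*The right-hand side tends to zero whenever $\alpha\to0$ and $n\alpha\to\infty$.*

### 4.2. Minimax rates and the regularisation parameter

Fix $B>0$ and $b>1$. Among the distributions with $\mathsf E\|X\|^4\le\sigma^4$, consider two classes, each with an exponent $r$.

- In $\mathcal C_2$, the equation $\tilde{\mathscr A}\mathscr R_{OO}=\mathscr R_{MO}$ has a solution with $\|\tilde{\mathscr A}\|_2\le B$. Here $r=1/2$.
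- In $\mathcal C_\infty(b)$, it has a solution with $\|\tilde{\mathscr A}\|_\infty\le B$, and $\nu_k\le Bk^{-b}$ for all $k$. Here $r=(b-1)/(2b-1)$.

**THEOREM 4.** *Assume (1) and let $\mathcal C$ be either class. The constants below may also depend on $B$ and $b$.*

*(a) With $\tau=0$ and $\alpha=n^{r-1}$, we have $\sup_{\mathcal C}\mathsf E\|\check X_M-\tilde X_M\|^2\le Cn^{-r}$. On $\mathcal C_2$, the ridge reconstruction with $\alpha=n^{-1/2}$ satisfies the same bound.*

*(b) Let $t\ge1$, $\tau=tn^{-1/2}$ and $\alpha=n^{-1}$. For every distribution in $\mathcal C$, we have $\mathsf E_0\|\check X_M-\tilde X_M\|^2\le Ctn^{-r}$ with probability at least $1-Ct^{-2}$.*

*(c) There is $c_0>0$ such that every reconstruction $T$, even one using complete curves $X_1,\dots,X_n$, satisfies*
$$\sup_{\mathcal C}\Pr(\mathsf E_0\|T-\tilde X_M\|^2\ge c_0n^{-r})\ge1/7 .$$

By (a) and (c), the minimax risk has order $n^{-r}$. By (b), this order is attained in probability without knowledge of the class or of $b$. The exponent vanishes as $b\downarrow1$, in line with the result of Raman et al. (2024) that an operator norm bound alone does not permit uniform learning.

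### 4.3. Uniform convergence and prediction bands

Let $X$ be Gaussian with continuous paths, and let $M$ be a finite union of intervals, each longer than $h$. Divide $M$ into intervals $I_l$ with lengths in $[h/2,h]$. Let $\Pi_h$ replace a function by its average on each $I_l$. Write $|x|_M=\sup_{t\in M}|x(t)|$, and put
$$\omega(h)=\mathsf E\sup_{|s-t|\le h}|X(s)-X(t)|,\qquad Y_\alpha=\sum_k\Big(\frac\alpha{\nu_k+\alpha}\Big)^{1/2}\xi_k\psi_k,$$
$$\kappa=\mathsf E|Y_\alpha|_M+2\{\alpha h^{-1}\log(4/h)\}^{1/2}.$$

Apart from the averaging, we construct the band as in Kraus (2015). Let $\hat{\mathscr V}=\hat{\mathscr R}_{MM}-\hat{\mathscr A}\hat{\mathscr R}_{OO}\hat{\mathscr A}^*$. Given the sample, let $Z^*$ be a centred Gaussian step process with covariance operator $\Pi_h\hat{\mathscr V}\Pi_h$. For a positive width function $\hat w$ computed from the sample and $\eta\in(0,1)$, let $\hat c$ be the conditional $(1-\eta)$-quantile of $|Z^*/\hat w|_M$.

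**THEOREM 5.** *Assume (1), and let $X$ be Gaussian with continuous paths and $M$ as above.*

*(a) For $n^{-1/2}\le\alpha\le1$,*
$$\mathsf E|\Pi_h\hat X-\tilde X|_M\le C\kappa+\omega(h).$$
*This bound tends to zero if $h\to0$ and $\alpha h^{-1}\log(1/h)\to0$.*

*(b) Suppose that these two limits hold, that $n^{1/2}\alpha\to\infty$, and that $X-\tilde X$ is not almost surely zero on $M$. Let $|\hat w-w|_M\to0$ in probability, where $w$ is nonrandom, continuous and positive on the closure of $M$. Then*
$$\Pr\{|X(t)-\Pi_h\hat X(t)|\le\hat c\,\hat w(t)\text{ for all }t\in M\}\to1-\eta .$$
*The condition on $\hat w$ holds for $\hat w=1$ and for $\hat w=\max(\hat v,0.2|\hat v|_M)$, where $\hat v(t)$ is the conditional standard deviation of $Z^*(t)$.*

For example, $\alpha=n^{-1/2}\log n$ and $h=n^{-1/4}$ are admissible for every such process. Neither Hölder continuity nor a condition on the prediction operator is needed.

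## A. Main proofs

### A.1. Proof of Proposition 1

Let $N_l(s,t)$ be the number of pairs available in group $l$, and put $v_l=1/\max(N_l,1)$. Given the observation sets, $N_l$ is binomial with parameters $N$ and $1/3$. By (1) and Hoeffding's inequality,
$$\sup_{s,t}\mathsf Ev_l(s,t)^2\le36(\pi_0n)^{-2}+C_0n^{-2}+e^{-\pi_0n/18}\le Cn^{-2}.\tag{7}$$

Let $\mathcal F$ be generated by the observation sets and the grouping. Put $Y=X-\mu$ and $q(s,t)=\mathsf E\{Y(s)^2Y(t)^2\}+\rho(s,s)\rho(t,t)$, so that $\iint q\le C$. If $N_l\ge1$, the kernel of $\hat{\mathscr R}_l$ is $\overline{Y(s)Y(t)}-\overline{Y(s)}\;\overline{Y(t)}$, with averages over the available pairs. Given $\mathcal F$, the first term has mean $\rho(s,t)$ and variance at most $q/N_l$. The second has second moment
$$N_l^{-4}\big[N_l\mathsf E\{Y(s)^2Y(t)^2\}+N_l(N_l-1)\{\rho(s,s)\rho(t,t)+2\rho(s,t)^2\}\big]\le3q/N_l^2 .$$
If $N_l=0$, the squared error is $\rho^2\le q$. Hence $\delta_l=\|\hat{\mathscr R}_l-\mathscr R\|_2$ satisfies $\mathsf E(\delta_l^2\mid\mathcal F)\le8\iint qv_l$. The groups are independent given $\mathcal F$. Therefore (7) and the Cauchy–Schwarz inequality give $\mathsf E\,\delta_l^2\delta_{l'}^2\le Cn^{-2}$ for $l\ne l'$.

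Let $\delta'$ be the distance from the geometric median to $\mathscr R$, and order the errors as $\delta_{(1)}\le\delta_{(2)}\le\delta_{(3)}$. Minimality and the triangle inequality yield
$$(\delta'-\delta_{(1)})+(\delta'-\delta_{(2)})+(\delta_{(3)}-\delta')\le\delta_{(1)}+\delta_{(2)}+\delta_{(3)},$$
so $\delta'\le4\delta_{(2)}$. Removing negative eigenvalues is the projection onto a closed convex set containing $\mathscr R$, so $\delta\le\delta'$. Thus $\delta^4\le256\sum_{l<l'}\delta_l^2\delta_{l'}^2$, which proves the bound for $\delta$.

The same argument applies to $m$, starting from $\mathsf E[\{\hat\mu_l(t)-\mu(t)\}^2\mid\mathcal F]\le v_l(t,t)\,\mathsf EX(t)^2$. ∎

### A.2. Proof of Theorem 1

(a) Put $\mathscr T=\mathscr R+\alpha\mathscr I$ and $\mathscr S=\hat{\mathscr R}+\alpha\mathscr I$. Let $g$ and $\hat g$ minimise the quadratic forms of $\mathscr T$ and $\mathscr S$, respectively, over $f+L^2(O)$. Then $\hat g=f-\hat a$ with $\hat a=\hat{\mathscr A}^*f$. Since $\langle g,\mathscr Rg\rangle\ge V(f;\mathscr R)$,
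$$\alpha\|g\|^2\le K(f,\alpha).\tag{8}$$

The difference $z=g-\hat g$ lies in $L^2(O)$, so the normal equations give $\langle z,\mathscr Tg\rangle=\langle z,\mathscr S\hat g\rangle=0$. It follows that
$$\alpha\|z\|^2\le\langle z,\mathscr Sz\rangle=\langle z,(\mathscr S-\mathscr T)g\rangle\le\delta\|z\|\|g\|.$$
With $x=\delta/\alpha$, we obtain
$$\|z\|\le x\|g\|,\qquad\|\hat g\|\le(1+x)\|g\|.\tag{9}$$
Using the normal equations again,
$$\langle z,\mathscr Tz\rangle=\langle z,(\mathscr S-\mathscr T)\hat g\rangle\le x^2(1+x)\,\alpha\|g\|^2.\tag{10}$$

Now $\langle f,\hat X-\tilde X\rangle=\langle\hat a,X-\mu\rangle-\sum_kc_k\xi_k+\langle\hat g,m\rangle$. By (2),
$$\mathsf E_0\langle f,\hat X-\tilde X\rangle^2=\langle\hat g,\mathscr R\hat g\rangle-V(f;\mathscr R)+\langle\hat g,m\rangle^2 .$$
Moreover, $\langle\hat g,\mathscr R\hat g\rangle\le\langle\hat g,\mathscr T\hat g\rangle=V(f;\mathscr T)+\langle z,\mathscr Tz\rangle$. Inserting (8)–(10) gives the inequality with $W$ as in (5).

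Since $n\alpha^2\ge1$, Proposition 1 implies
$$\mathsf E(x^2+x^3)\le\frac C{n\alpha^2},\qquad\mathsf E\frac{(1+x)^2\|m\|^2}\alpha\le\frac C{n\alpha}.\tag{11}$$
As $\alpha\le1$, this proves the bound on $\mathsf EW$.

(b) Let $\gamma_j$ be the distance from $\lambda_j$ to the rest of the spectrum. Weyl's inequality gives $\|(\mathscr R-\lambda_j\mathscr I)\hat\varphi_j\|\le2\delta$. The component of $\hat\varphi_j$ orthogonal to $\varphi_j$ therefore has norm at most $2\delta/\gamma_j$, and
$$\|\hat\varphi_j-\varphi_j\|\le2^{3/2}\delta/\gamma_j.\tag{12}$$
Put $\Delta=\hat\varphi_{jM}-\varphi_{jM}$ and $\delta_*=\delta+n^{-1/2}$. From here on we use only that $\|\Delta\|\le C_j\min(1,\delta_*)$. We have
$$\hat\beta_{jM}-\tilde\beta_{jM}=\langle\varphi_{jM},\hat X-\tilde X\rangle+\langle\Delta,\hat X-\tilde X\rangle+\langle\Delta,\tilde X-\mu\rangle-\langle\hat\varphi_{jM},m\rangle .$$
Part (a) holds for all $f$ simultaneously, so it applies to $f=\Delta$. Together with (4) and $W\ge1$, this gives
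$$\mathsf E_0(\hat\beta_{jM}-\tilde\beta_{jM})^2\le C\{WK(\varphi_{jM},\alpha)+W\|\Delta\|^2+\|m\|^2\}.$$
Using $\min(1,\delta_*)^2\le\delta_*$ for the cubic term of (5), we find
$$W\|\Delta\|^2\le C_j\{\delta_*^2+\alpha^{-2}\delta_*^4+\alpha^{-3}\delta_*^4+(1+x)^2\|m\|^2/\alpha\}.$$
By Proposition 1 and (11), each term has expectation at most $C_j/(n\alpha)$. ∎

### A.3. Proof of Theorem 2

*Upper bound in (a).* Every $Q\in\mathcal N_n(P)$ satisfies $\mathsf E_Q\|X\|^4\le9\sigma^4+8$. If $Q\ne P$, then $\mathscr R^Q-(1-n^{-1})\mathscr R$ is non-negative with trace at most $n^{-1/2}$. Hence
$$(1-n^{-1})\mathscr R\le\mathscr R^Q\le\mathscr R+n^{-1/2}\mathscr I,\qquad\|\mathscr R^Q-\mathscr R\|_2\le Cn^{-1/2}.$$
Since $V$ is monotone and homogeneous in the operator, (3) and (4) give
$$K^Q(f,n^{-1/2})\le K(f,2n^{-1/2})+n^{-1}V(f;\mathscr R)\le(2+\sigma^2)K(f,n^{-1/2}).\tag{13}$$
Now apply Theorem 1(a) under $Q$.

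*Lower bound in (a).* We may assume $f\ne0$. Put $\epsilon=n^{-1/2}/3$ and $H^2=\sum_kc_k^2/(\nu_k+\epsilon)$, so that $K(f,\epsilon)=\epsilon(\|f\|^2+H^2)$.

Start from the sequence $y_k=c_k/\{H(\nu_k+\epsilon)\}$, or from $y=0$ if $H=0$. It satisfies $\sum_k(\nu_k+\epsilon)y_k^2\le1$ and $\langle c,y\rangle=H$ in $\ell^2$. Because the rank is infinite, some $k_0$ has $0<\nu_{k_0}\le\epsilon$. Increase $|y_{k_0}|$, keeping $c_{k_0}y_{k_0}\ge0$, until $\epsilon\|y\|^2=1$. The resulting sequence satisfies
$$\epsilon\|y\|^2=1,\qquad\langle c,y\rangle\ge H,\qquad\sum_k\nu_ky_k^2\le2 .$$

Let $u=\sum_k\nu_k^{1/2}y_ke_k-f/\|f\|$, so that $\|u\|^2\le3$. Let $G$ put mass $1/2$ on each of the points $\mu\pm\{(n-1)\epsilon\}^{1/2}u$. Its fourth central moment is at most $9n^2\epsilon^2=n$. The corresponding mixture $Q$ thus lies in $\mathcal N_n(P)$, and
$$\mathscr R^Q=(1-n^{-1})(\mathscr R+\epsilon\,u\otimes u).$$

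Under $Q$, the function $X_O-\mu_O$ still lies in the closed span of the $e_k$. Up to the common factor $1-n^{-1}$, the sequence $(\xi_k)$ has covariance $\mathscr I+\epsilon\,y\otimes y$, and its covariance with $\langle f,X\rangle$ is $c-\epsilon\|f\|y$. The first of these is bounded and boundedly invertible on $\ell^2$. Hence $\langle f,\tilde X^Q-\mu\rangle=\sum_kc'_k\xi_k$, where
$$c'=(\mathscr I+\epsilon\,y\otimes y)^{-1}(c-\epsilon\|f\|y)=c-\tfrac12\epsilon(\langle c,y\rangle+\|f\|)\,y .$$
The series converges in $L^2(Q)$ and so also in $L^2(P)$. The targets $t_P=\langle f,\tilde X\rangle$ and $t_Q=\langle f,\tilde X^Q\rangle$ therefore satisfy
$$\mathsf E_P(t_P-t_Q)^2=\|c-c'\|^2\ge\tfrac14\epsilon(H+\|f\|)^2\ge\tfrac14K(f,\epsilon)\ge\tfrac1{12}K(f,n^{-1/2}).$$

As measures, $Q^{\otimes(n+1)}\ge(1-n^{-1})^{n+1}P^{\otimes(n+1)}\ge\frac18P^{\otimes(n+1)}$. For every $T$, it follows that
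$$\mathsf E_P(T-t_P)^2+\mathsf E_Q(T-t_Q)^2\ge\tfrac18\mathsf E_P\{(T-t_P)^2+(T-t_Q)^2\}\ge\tfrac1{16}\mathsf E_P(t_P-t_Q)^2 .$$
One of the two risks is thus at least $K(f,n^{-1/2})/384$.

*Part (b).* Applying (12) to $\mathscr R^Q$ in place of $\hat{\mathscr R}$ gives $\|\varphi_j^Q-\varphi_j\|\le C_jn^{-1/2}$. So, uniformly over $\mathcal N_n(P)$,
$$\mathsf E_Q(\tilde\beta_{jM}^Q-\langle\varphi_{jM},\tilde X^Q-\mu\rangle)^2\le C_j/n.\tag{14}$$
This is negligible compared with $K(\varphi_{jM},n^{-1/2})\ge n^{-1/2}\|\varphi_{jM}\|^2$. The lower bound follows from (a) and Minkowski's inequality.

Under $Q$, (12) also gives $\|\hat\varphi_j-\varphi_j\|\le C_j\min(1,\|\hat{\mathscr R}-\mathscr R^Q\|_2+n^{-1/2})$. The proof of Theorem 1(b) therefore applies under $Q$ with target $\langle\varphi_{jM},\tilde X^Q-\mu\rangle$. Combining it with (13) and (14) gives the upper bound. ∎

### A.4. Proof of Proposition 2

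Let $g_1,g_2,g_3$ be the normalised indicators of the three intervals, and let $X=\sum_lU_lg_l+Yf$. Put $v=3^{-1/2}(1,1,1)^\top$ and $\epsilon=n^{-1/2}/36$. Under $P_i$, $i=1,2$, let $(U,Y)$ be centred Gaussian with
$$\operatorname{cov}U=I-vv^\top+i\epsilon\,vv^\top,\qquad\operatorname{cov}(U,Y)=(\theta\epsilon)^{1/2}v,\qquad\operatorname{var}Y=1 .$$
This is a valid covariance because $\theta\le1$, and its trace is at most 4. The best linear prediction of $Y$ is $t_i=i^{-1}(\theta/\epsilon)^{1/2}v^\top U$. Hence $\sum_kc_k^2\le\theta$ and $\sum_kc_k^2/\nu_k\le\theta/\epsilon$, which give the stated properties of $P_i$.

A curve in the sample reveals at most $Y$ and two coordinates of $U$. Each $2\times2$ principal submatrix of $I-vv^\top$ has eigenvalues $1$ and $1/3$, and $(\theta\epsilon)^{1/2}\le1/6$. The covariance of the revealed triple is therefore at least $I/6$. It increases from $P_1$ to $P_2$ by a non-negative matrix of rank one and norm at most $\epsilon$. The Kullback–Leibler divergence is thus at most $\frac12\{6\epsilon-\log(1+6\epsilon)\}\le9\epsilon^2$ per curve. By Pinsker's inequality, the two laws of the observed sample are within total variation distance $1/2$.

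For the new curve, the density of $U$ under $P_2$ is at least $2^{-1/2}$ times its density under $P_1$. Also $\mathsf E_{P_1}(t_1-t_2)^2=\theta/4$. Integrate the inequality $(T-t_1)^2+(T-t_2)^2\ge\frac12(t_1-t_2)^2$ over the common part of the two laws. The sum of the two risks is then at least $\frac12\cdot2^{-1/2}\cdot\frac12\cdot\theta/4$, so one of them exceeds $\theta/46$. ∎

### A.5. Proof of Theorem 3

Let $\hat L(\mathscr A)$ denote the first two terms of (6), and $L(\mathscr A)$ the same expression with $\mathscr R$ in place of $\hat{\mathscr R}$. Then $D(\mathscr A)=L(\mathscr A)+\mathsf E\|\tilde X_M-\mu_M\|^2$. With $\mathscr E=\hat{\mathscr R}-\mathscr R$, the Cauchy–Schwarz inequality gives
$$|\hat L(\mathscr A)-L(\mathscr A)|\le\|\mathscr E_{OO}\|_2\|\mathscr A^*\mathscr A\|_2+2\|\mathscr E_{OM}\|_2\|\mathscr A\|_2\le\delta J(\mathscr A).$$
Write $\check J=J(\check{\mathscr A})$. By minimality, for every $\mathscr A$,
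$$D(\check{\mathscr A})\le D(\mathscr A)+(\delta+\tau)J(\mathscr A)+\alpha J(\mathscr A)^2+(\delta-\tau)\check J-\alpha\check J^2 .$$
Furthermore,
$$\mathsf E_0\|\check X_M-\tilde X_M\|^2=D(\check{\mathscr A})+\|m_M-\check{\mathscr A}m_O\|^2\le D(\check{\mathscr A})+(1+\|\check{\mathscr A}\|_\infty^2)\|m\|^2,\tag{15}$$
and $\|\check{\mathscr A}\|_\infty^2\le\check J$. Put $\bar\delta=\delta+\|m\|^2$ and maximise over $\check J\ge0$ to get
$$\mathsf E_0\|\check X_M-\tilde X_M\|^2\le D(\mathscr A)+(\bar\delta+\tau)J(\mathscr A)+\alpha J(\mathscr A)^2+\frac{(\bar\delta-\tau)_+^2}{4\alpha}+\|m\|^2.\tag{16}$$
For $\tau=0$, the theorem's inequality follows from $\bar\delta J\le\alpha J^2+\bar\delta^2/(4\alpha)$ and $\mathsf E\bar\delta^2\le C/n$.

Truncations of the series for $\tilde X$ correspond to operators of finite rank, so $\inf_{\mathscr A}D(\mathscr A)=0$. This gives the last assertion. ∎

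### A.6. Proof of Theorem 4

*Upper bounds.* In both classes, $\tilde X_M-\mu_M=\tilde{\mathscr A}(X_O-\mu_O)$. In $\mathcal C_2$, take $\mathscr A=\tilde{\mathscr A}$. In $\mathcal C_\infty(b)$, let $\mathscr A$ be $\tilde{\mathscr A}$ composed with the projection onto $e_1,\dots,e_d$, where $d=\lceil n^{1/(2b-1)}\rceil$. Then $D(\mathscr A)\le B^2\sum_{k>d}\nu_k\le Cd^{1-b}$ and $J(\mathscr A)^2\le Cd$. In either case,
$$D(\mathscr A)\le Cn^{-r},\qquad J(\mathscr A)^2\le Cn^{1-2r}.$$
The first claim in (a) follows from Theorem 3. Part (b) follows from (16) on the event $\bar\delta\le\tau$, whose complement has probability at most $Ct^{-2}$.

For the ridge operator on $\mathcal C_2$, write
$$\hat{\mathscr A}-\tilde{\mathscr A}=(\mathscr E_{MO}-\tilde{\mathscr A}\mathscr E_{OO}-\alpha\tilde{\mathscr A})(\hat{\mathscr R}_{OO}+\alpha\mathscr I)^{-1}.$$
The first factor has Hilbert–Schmidt norm at most $(1+B)(1+x)\alpha$. Since $\mathscr R_{OO}\le(1+x)(\hat{\mathscr R}_{OO}+\alpha\mathscr I)$, we have $\|(\hat{\mathscr R}_{OO}+\alpha\mathscr I)^{-1}\mathscr R_{OO}^{1/2}\|_\infty^2\le(1+x)/\alpha$. Therefore
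$$D(\hat{\mathscr A})=\|(\hat{\mathscr A}-\tilde{\mathscr A})\mathscr R_{OO}^{1/2}\|_2^2\le(1+B)^2(1+x)^3\alpha,\qquad\|\hat{\mathscr A}\|_\infty\le C(1+x).$$
Inequality (15) holds for $\hat{\mathscr A}$ as well, and (11) completes the proof of (a).

*Lower bound.* Take orthonormal $g_1,\dots,g_d\in L^2(O)$ and $g'_1,\dots,g'_d\in L^2(M)$. For $\theta\in\{-1,1\}^d$, define $P_\theta$ as follows. Each index $k\le d$ is selected with probability $p$, and $X=0$ if none is selected. If $k$ is selected, then $X=\ell\xi(g_k+\zeta g'_k)$, where $\xi$ and $\zeta$ are independent signs with means $0$ and $s\theta_k$. For a small constant $c\le1/3$, the parameters are
$$\begin{aligned}\mathcal C_2:&\quad d=\lceil n^{1/2}\rceil,&p&=d^{-1},&\ell&=c,&s&=cd^{-1/2};\\ \mathcal C_\infty(b):&\quad d=\lceil n^{1/(2b-1)}\rceil,&p&=d^{1-2b},&\ell&=cd^{(b-1)/2},&s&=c.\end{aligned}$$

In both cases $dp\le1$, $\mathsf E\|X\|^4=4c^4$ and $\tilde{\mathscr A}g_k=s\theta_kg'_k$. In the first case, $\|\tilde{\mathscr A}\|_2=c$. In the second, $\|\tilde{\mathscr A}\|_\infty=c$ and the $d$ positive eigenvalues $\nu_k$ equal $c^2d^{-b}$. Thus $P_\theta\in\mathcal C$ if $c$ is small enough. In both cases also $nps^2\le c^2$, and $dp\ell^2s^2$ is at least a constant multiple of $n^{-r}$.

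If two sign vectors differ in one coordinate, the divergence between the laws of the complete samples is
$$nps\log\{(1+s)/(1-s)\}\le3nps^2\le1/2 .$$
Their total variation distance is therefore at most $1/2$.

Given $T$, let $\hat\theta_k$ be the sign of $\langle T,g'_k\rangle$ when $X_O=\ell g_k$. Let $H$ be the number of $k$ with $\hat\theta_k\ne\theta_k$. The event $X_O=\ell g_k$ has probability $p/2$, and on it $\tilde X_M=\ell s\theta_kg'_k$. Hence
$$\mathsf E_0\|T-\tilde X_M\|^2\ge\tfrac12p\ell^2s^2H .$$
By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), a total variation bound of $1/2$ between neighbours implies $\mathsf E_\theta H\ge d/4$ for some $\theta$. As $H\le d$, we get $\Pr_\theta(H\ge d/8)\ge1/7$, which proves (c). ∎

### A.7. Proof of Theorem 5

We use the following comparison. If centred Gaussian vectors satisfy $\operatorname{cov}U\le\operatorname{cov}U'$, then no seminorm has larger expectation at $U$ than at $U'$. This follows from Jensen's inequality, because $U'$ is distributed as $U$ plus an independent centred vector.

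(a) The partial sums of the series for $\tilde X$ are $\mathsf E(X\mid\xi_1,\dots,\xi_k)$. Conditional expectations of an integrable Banach-valued variable along a filtration converge in $L^1$ (Hytönen et al., 2016, Section 3.3). The series therefore converges in $L^1$ for the uniform norm, and $\tilde X=\mathsf E(X\mid\xi_1,\xi_2,\dots)$ is continuous. By Jensen's inequality, $\mathsf E|\Pi_h\tilde X-\tilde X|_M\le\omega(h)$. By dominated convergence, $\omega(h)\to0$.

The comparison shows that the series for $Y_\alpha$ converges in the same sense and that, for every $k_0$,
$$\mathsf E|Y_\alpha|_M\le\sum_{k\le k_0}(\alpha/\nu_k)^{1/2}|\psi_k|_M+\mathsf E\Big|\sum_{k>k_0}\xi_k\psi_k\Big|_M .$$
Letting $\alpha\to0$ and then $k_0\to\infty$ gives $\mathsf E|Y_\alpha|_M\to0$. Thus $\kappa\to0$ under the stated conditions.

Let $\Gamma=\Pi_hY_\alpha+\sum_l(\alpha/|I_l|)^{1/2}z_l1_{I_l}$, where the $z_l$ are independent standard normal variables, independent of $Y_\alpha$. By (3), $\operatorname{var}\langle f,\Gamma\rangle=K(f,\alpha)$ for every $f$ that is constant on the cells. There are at most $2/h$ cells, so $\mathsf E\max_l|z_l|\le\{2\log(4/h)\}^{1/2}$ and $\mathsf E|\Gamma|_M\le\kappa$.

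Given the sample, $\Pi_h(\hat X-\tilde X)$ is Gaussian; call its mean $\bar m$. By Theorem 1(a), both its covariance and $\bar m\otimes\bar m$ are at most $W\operatorname{cov}\Gamma$. Apply the comparison to the centred process, and to $\bar m$ multiplied by a standard normal variable. This gives
$$\mathsf E_0|\Pi_h(\hat X-\tilde X)|_M\le\{1+(\pi/2)^{1/2}\}W^{1/2}\kappa .$$
Taking expectations proves (a).

(b) The process $Z=X-\tilde X$ is centred, Gaussian and continuous. It satisfies $\operatorname{var}\langle f,Z\rangle=V(f;\mathscr R)$ and $\mathsf E|\Pi_hZ-Z|_M\le2\omega(h)$.

In the notation of A.2, the normal equation gives $\langle f,\hat{\mathscr V}f\rangle=\langle\hat g,\hat{\mathscr R}\hat g\rangle+2\alpha\|\hat a\|^2\ge0$. Equivalently,
$$\langle f,\hat{\mathscr V}f\rangle+\alpha\|f\|^2=V(f;\mathscr S)+\alpha\|\hat a\|^2 .$$
The event $\delta\le\alpha$ has probability tending to one. On it, $\mathscr R\le\mathscr S\le\mathscr R+2\alpha\mathscr I$, and (8) and (9) give $\alpha\|\hat a\|^2\le4K(f,\alpha)$. Hence
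$$0\le\langle f,\hat{\mathscr V}f\rangle+\alpha\|f\|^2-V(f;\mathscr R)\le6K(f,\alpha).$$

Conditionally on such a sample, $Z^*+\Gamma'$ therefore has the same law as $\Pi_hZ+\Gamma''$. Here $\Gamma'$ and $\Gamma''$ are centred Gaussian step processes, independent of $Z^*$ and $Z$, whose covariance forms are $\alpha\|f\|^2$ and the middle expression in the last display. By the comparison, their expected suprema are at most $\kappa$ and $6^{1/2}\kappa$.

A centred normal variable has standard deviation $(\pi/2)^{1/2}$ times its mean absolute value. Consequently $\hat v$ converges uniformly, in probability, to the standard deviation function of $Z$. That function is continuous and not identically zero on $M$, which proves the last assertion of the theorem.

Let $F$ be the distribution function of $|Z/w|_M$. The norm of a non-zero centred Gaussian element of a separable Banach space has no atoms (Tsirelson, 1975), so $F$ is continuous. Let $F_1$ and $F_2$ be the conditional distribution functions, given the sample, of $|Z^*/\hat w|_M$ and $|(X-\Pi_h\hat X)/\hat w|_M$.

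The equality in law above shows that $F_1$ converges weakly to $F$ in probability, and part (a) shows the same for $F_2$. Since $F$ is continuous, both convergences are uniform. From $F_1(\hat c-)\le1-\eta\le F_1(\hat c)$ we obtain $F(\hat c)\to1-\eta$, and hence $F_2(\hat c)\to1-\eta$, in probability. The coverage probability is $\mathsf EF_2(\hat c)$, so bounded convergence completes the proof. ∎
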